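# Sharp Individual Guarantees for Personalized RLHF with Shared Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement Learning from Human Feedback (RLHF) usually fits one reward model, although users disagree. Liu et al. (2025) give each user a nonlinear reward model, let the Low-Rank Adaptation (LoRA) updates share a rank-$k$ factor, and bound each user's value gap when the true updates are only approximately low rank. We improve their bound with a new algorithm that alternates local fitting, one-step debiasing and a spectral update. Under an explicit signal condition, both statistical terms in the squared gap shrink by a factor of order at least $k$. The cost of user diversity falls from the square root of the users' mean approximation error to their mean squared approximation error. The algorithm adapts to the rank and needs no uniform concentration assumption. A minimax lower bound matches all four terms of the new rate up to a logarithmic factor. In particular, a user whose update lies exactly in the shared subspace must still pay a second-order price for the deviations of other users.

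## 1 Introduction

Large language models serve people with different tastes, and RLHF is the standard way to align them with those tastes. A single reward model ignores the differences between users. A separate model for each user needs more comparisons than most users supply. Sharing part of a LoRA update (Hu et al., 2021) lies between these extremes.

Liu et al. (2025) analyze this approach for $N$ users with $n$ comparisons each and reward models that depend smoothly on a $d_1\times d_2$ matrix. Let $b_j$ be the squared distance of user $j$'s update from the best shared rank-$k$ subspace. Let $\nu\lesssim1/k$ be the strength of the weakest shared direction, and let $\iota=\log(eNn/\delta)$. Their main theorem, combined with their bracketing estimate, bounds the squared value gap of user $i$, with probability $1-\delta$, by a multiple of

$$
b_i+\frac{kd_2\iota}{n\nu}+\frac{kd_1\iota}{Nn\nu}+\frac1\nu\Big(\frac1N\sum_jb_j\Big)^{1/2}.\tag{1}
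$$

Here the estimation errors of all users are amplified by $1/\nu$, and the last term does not decrease with more data. We determine which of these costs are necessary. Our contributions are as follows.

- **A sharper individual bound.** We propose Debiased Shared LoRA (`D-ShareLoRA`), whose squared gap is at most a multiple of
$$
b_i+\frac{kd_2\iota}{n}+\frac{d_1\iota}{Nn\nu}+\frac1\nu\cdot\frac1N\sum_jb_j^2.\tag{2}
$$
This holds whenever (1) is at most a small multiple of $1/\iota$, provided the law of the compared trajectories is known or enough unlabeled pairs are available. Without either condition, we still obtain (1) with the square root removed. In both cases each $b_j$ can be truncated at $2d_1d_2\iota/n$, so no bias persists as $n\to\infty$.

- **A matching lower bound.** All four terms of (2) are necessary, up to the factor $\iota$. The last term requires a construction in which the curvature of the reward model hides a tilt of the shared subspace.

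- **The role of identifiability.** The proof of (1) uses an identifiability inequality that is not listed among its hypotheses. We state it as an assumption and show that no algorithm attains (1) without it.

## 2 Related Works

**Reinforcement Learning from Human Feedback.** Zhu et al. (2023) and Zhan et al. (2023) analyze pessimistic offline RLHF. We use the policy step and the concentrability coefficient of the latter. Zhong et al. (2024) and Park et al. (2024) study personalization with an exactly shared representation and linear heads. Kang (2026) characterizes the role of user diversity in that model under a reward-gap condition. Liu et al. (2025) allow unstructured rewards and approximate sharing, and theirs is the closest work to ours.

**Shared Low-Rank Structure.** Analyses of empirical risk minimization pass from an average error to an individual one by dividing by a diversity constant (Du et al., 2021; Tripuraneni et al., 2021; Zhang et al., 2024), as in (1). Sharper rates are known for linear and single-index models.

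For exact sharing, Niu et al. (2024) and Cai, Chakraborty and Kpotufe (2026) obtain optimal subspace rates, including the analogue of our term $d_1/(Nn\nu)$. Their results allow weaker signals than (2) does, but their nonlinear results require Gaussian covariates. The latter paper leaves approximate sharing, unknown rank and non-Gaussian designs for nonlinear links outside its scope.

For approximate sharing, Duan and Wang (2023) and Tian, Gu and Feng (2025) require each task's sample size to be at least of the order of the dimension. The optimal linear rate of Tian et al. charges every task for the largest deviation, which corresponds to $\max_jb_j$. Our result covers general smooth identifiable matrix models, allows $n\ll d_1$, and charges for other users' deviations only at second order.

**Techniques.** One-step correction goes back to Le Cam (1956). Fan, Kwon and Zhu (2025) combine it with low-rank projection for inference on preference matrices. We also borrow:

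- products of independent replicas (Kong et al., 2020; Niu et al., 2024);
- one-sided perturbation analysis (Cai and Zhang, 2018);
- fresh samples in each iteration (Jain et al., 2013);
- complexity penalties (Barron, 1991).

Our lower bound combines random binning (Wyner, 1975) with bump functions on a packing, a device from smooth functional estimation (Koltchinskii and Zhilova, 2021).

## 3 Problem Formulation

**Notation.** We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\sigma_l(\cdot)$ for the $l$-th singular value, and $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. If $U$ has orthonormal columns, then $Q_U=I-UU^\top$. Constants $C,c,c_0,\dots$ depend only on the parameters $B,M,m$ below.

**Markov Decision Processes.** We consider a tabular finite-horizon MDP with known transitions. A reward $r$ is a function of the trajectory $\tau$, and $J(\pi;r)=\mathbb E_{\tau\sim\pi}r(\tau)$.

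**Personalized Reward Functions.** Let $\mathbb B=\{\Theta\in\mathbb R^{d_1\times d_2}:\|\Theta\|_F\le B\}$. Adding the update $\Theta\in\mathbb B$ to the initial parameter gives a reward $r_\Theta$ with $|r_\Theta|\le R_{\max}$. User $i$ has true update $\Theta_i^\star\in\mathbb B$, and $\Theta^\star=[\Theta_1^\star,\dots,\Theta_N^\star]\ne0$. We do not assume that $\Theta^\star$ has low rank. For a target policy $\pi_{i,\rm tar}$ and an output $\hat\pi_i$, let
$$
\mathrm{Gap}_i=J(\pi_{i,\rm tar};r_{\Theta_i^\star})-J(\hat\pi_i;r_{\Theta_i^\star}).
$$

**Relationship between Preference and Reward Functions.** For a pair $x=(\tau_0,\tau_1)$, put $f_\Theta(x)=r_\Theta(\tau_0)-r_\Theta(\tau_1)$ and $p_\Theta=\Phi(f_\Theta)$. The link $\Phi$ is $C^2$, with $\Phi'\ge1/\kappa$ on $[-2R_{\max},2R_{\max}]$. User $i$ supplies $n\ge4$ samples $(x,o)$ with $x\sim\mu=\mu_0\otimes\mu_1$ and $o\sim\mathrm{Bernoulli}(p_{\Theta_i^\star}(x))$. All samples are independent.

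**Assumption 1 (Smoothness).** The map $\Theta\mapsto p_\Theta(x)$ is $C^1$. For all $\Theta,\Theta'\in\mathbb B$, all matrices $A$ and all $x$,
$$
\|\langle\nabla p_\Theta,A\rangle\|_\mu\le M\|A\|_F,\qquad\|\nabla p_\Theta(x)\|_F\le M\sqrt{d_1d_2},
$$
$$
\|p_{\Theta'}-p_\Theta-\langle\nabla p_\Theta,\Theta'-\Theta\rangle\|_\mu\le M\|\Theta'-\Theta\|_F^2.
$$

The pointwise bounds $\|\nabla r\|\le L_1$ and $\|\nabla^2r\|\le L_2$ of Liu et al. imply Assumption 1, with $M$ depending only on $L_1$, $L_2$ and the link.

## 4 Algorithm Design and Analysis

### 4.1 Algorithm: `D-ShareLoRA` for RLHF

**Local fitting.** Fix minimal $B/\sqrt n$-nets in Frobenius norm, each contained in the set that it covers:

- $\mathcal M_k$ for the aggregated matrices in $\mathbb B^N$ of rank at most $k$;
- $\mathcal W_k$ for the ball of radius $B$ in $\mathbb R^{k\times d_2}$;
- $\mathcal L_q$ for the matrices in $\mathbb B$ of rank at most $q$, where $0\le q\le\min\{d_1,d_2\}$.

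Let $\mathfrak U$ be a list of matrices with orthonormal columns. On a fold of one user's data, $\mathrm{Fit}(\mathfrak U)$ returns the update $\Theta=\mathrm{Proj}_{\mathbb B}(U'W+L)$ that minimizes
$$
\sum_{(x,o)}(o-p_\Theta(x))^2+8\log\big(2^{q+1}|\mathfrak U||\mathcal W_k||\mathcal L_q|\big).
$$
The minimum is over $U'\in\mathfrak U$, $W\in\mathcal W_k$, $q$ and $L\in\mathcal L_q$, where $k$ is the width of $U'$.

**Debiasing.** Define the operator $\mathcal I_\Theta A=\mathbb E_\mu[\langle\nabla p_\Theta,A\rangle\nabla p_\Theta]$. If $\mu$ is known, set $\hat{\mathcal I}=\mathcal I$ and $\omega=0$. This is the case when the responses come from known policies.

Otherwise, suppose that $N_u$ independent unlabeled pairs are available, and set $\omega=d_1d_2\iota^3/N_u$. Each of the $T$ rounds below forms the empirical operator $\hat{\mathcal I}$ from $\lfloor N_u/T\rfloor$ fresh pairs. Setting aside half of the dataset always provides $N_u\asymp Nn$.

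The one-step correction of $\tilde\Theta$ on a fold of size $n'$ is
$$
\tilde\Theta+\frac1{n'}\sum_{(x,o)}(o-p_{\tilde\Theta}(x))\,\hat{\mathcal I}_{\tilde\Theta}^{-1}\nabla p_{\tilde\Theta}(x).\tag{3}
$$

Finally, for a reference law $\mu_{i,\rm ref}$, let $\mathrm{Adv}_i(\pi,\Theta)=J(\pi;r_\Theta)-\mathbb E_{\mu_{i,\rm ref}}r_\Theta$.

**Algorithm 1** (`D-ShareLoRA`). The input is the data, the reference laws and radii $\zeta_i\ge0$.

1. Put $T=\lceil\log(Nn)\rceil$ and $n_t=\lfloor n(1/T+2^{t-T})/18\rfloor$. Split each user's data into an initial and a final fold of size $\lfloor n/4\rfloor$, and three folds of size $n_t$ for each $t\in[T]$.
2. For each $k\le\min\{d_1,Nd_2,n\}$, minimize the pooled squared loss of the initial folds over $\mathcal M_k$. Let $U_{k,0}\in\mathbb R^{d_1\times k}$ be an orthonormal basis of a space containing the minimizer's columns. Then, for $t=1,\dots,T$:
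   - Compute $\tilde\Theta_j=\mathrm{Fit}(\{U_{k,t-1}\})$ on each user $j$'s first fold of round $t$.
   - Apply (3) to $\tilde\Theta_j$ on the other two folds, obtaining $Y_j$ and $Y_j'$. Concatenate these over users into $Y$ and $Y'$.
   - Let $U_{k,t}$ consist of eigenvectors for the $k$ largest eigenvalues of $\frac12(YY'^\top+Y'Y^\top)$.
3. On user $i$'s final fold, compute $\hat\Theta_i=\mathrm{Fit}(\{U_{k,0},U_{k,T}\}_k)$.
4. Output $\hat\pi_i\in\arg\max_\pi\min\{\mathrm{Adv}_i(\pi,\Theta):\Theta\in\mathbb B,\ \|\Theta-\hat\Theta_i\|_F\le\zeta_i\}$.

Like the algorithm of Liu et al., this one assumes exact nonconvex optimization. Our claims are statistical.

### 4.2 Definitions and Assumptions

**Definition 1 (Diversity Metrics).** Fix $1\le k\le\operatorname{rank}\Theta^\star$. Let $\Theta^\diamond=U\Lambda V^\top$ be a rank-$k$ truncated SVD of $\Theta^\star$, and let $R=\Theta^\star-\Theta^\diamond$. Write $\Theta_i^\diamond=U\Lambda V_i^\top$ and $R_i$ for the blocks of user $i$. Following Liu et al., set
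$$
\nu=\sigma_k^2(\Theta^\star)/N,\qquad b_i=\|R_i\|_F^2,\qquad\Sigma_{\rm tail}=\sum_ib_i.
$$
We also use the leverage, the truncated residual and the pooled error:
$$
\ell_i=\|V_i\|_F^2,\qquad\bar b_i=\sum_l\min\Big\{\sigma_l^2(R_i),\frac{(d_1+d_2)\iota}n\Big\},\qquad\mathcal E=\Sigma_{\rm tail}+\frac{k(d_1+Nd_2)\iota}n.
$$

Both $\Theta_i^\diamond$ and $R_i$ are orthogonal projections of $\Theta_i^\star$, so they lie in $\mathbb B$. Since $N\nu\ell_i\le\|\Theta_i^\diamond\|_F^2$ and $\sum_i\ell_i=k$, we have
$$
\ell_i\le\frac{B^2}{N\nu},\qquad\nu\le\frac{B^2}k.\tag{4}
$$
Also, $\bar b_i\le\min\{b_i,2d_1d_2\iota/n\}$.

**Definition 2 (Resolved Rank).** For a sufficiently small constant $c_0\le1$, the rank $k$ is *resolved* if
$$
\mathcal E_+:=\Sigma_{\rm tail}+k(d_1+Nd_2)\iota^2/n\le c_0N\nu.
$$
Since $\Sigma_{\rm tail}/N\le B^2$, this holds whenever (1) is at most $c/\iota$.

**Definition 3 (Concentrability; Zhan et al., 2023).** Let $C_i^{\rm cov}$ be the least nonnegative number such that, for all $\Theta\in\mathbb B$,
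$$
\mathrm{Adv}_i(\pi_{i,\rm tar},\Theta_i^\star)-\mathrm{Adv}_i(\pi_{i,\rm tar},\Theta)\le C_i^{\rm cov}\|f_\Theta-f_{\Theta_i^\star}\|_\mu.
$$
Let $L_J$ be the largest Lipschitz constant of $\Theta\mapsto J(\pi;r_\Theta)$ over all $\pi$. We have $L_J\le L_1$, and Liu et al. absorb both $C_i^{\rm cov}$ and $L_1$ into their constant.

**Assumption 2 (Identifiability).** For all $\Theta,\Theta'\in\mathbb B$, $\|p_\Theta-p_{\Theta'}\|_\mu\ge m\|\Theta-\Theta'\|_F$.

Liu et al. use this inequality at the unknown true parameter, just before applying the Davis–Kahan theorem, and attribute it to the mean value theorem. Proposition 1 shows that it is a real hypothesis.

Assumptions 1 and 2 give $m^2I\preceq\mathcal I_\Theta\preceq M^2I$, by differentiation in the interior of $\mathbb B$ and continuity. Thus $\mathbb E\|\nabla p_\Theta\|_F^2\ge m^2d_1d_2$, which explains the scaling in Assumption 1. Appendix C gives a model in which $m$ and $M$ are absolute constants in every dimension.

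### 4.3 Main Results

We first bound the part of $\Theta^\diamond$ that the learned subspace misses.

**Theorem 1** (Closeness of the Shared Subspace). *Suppose Assumptions 1 and 2 hold and $\omega\le c_0$. With probability at least $1-\delta$, for every resolved $k$,*
$$
\|Q_{U_{k,T}}\Theta^\diamond\|_2^2\le c_1\Big(\frac{d_1\iota}n+\sum_j\bar b_j^2+N\Big(\frac{kd_2\iota}n\Big)^2+\omega\mathcal E\Big).
$$

The users' approximation errors and local estimation errors enter only through their squares when $\omega=0$. This leads to our main result.

**Theorem 2** (Individual Expected Value Function Gap). *Suppose Assumptions 1 and 2 hold. Define*
$$
\varepsilon_i^2=\min_k\Big\{\bar b_i+\frac{kd_2\iota}n+\ell_i\,\mathcal G\Big\},\qquad
\mathcal G=\begin{cases}\min\big\{\mathcal E,\ \frac{d_1\iota}n+\sum_j\bar b_j^2+\omega\mathcal E\big\}&\text{if $k$ is resolved},\\ \mathcal E&\text{otherwise}.\end{cases}
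$$
*With probability at least $1-\delta$, every user $i$ satisfies $\|\hat\Theta_i-\Theta_i^\star\|_F\le c_2\varepsilon_i$, and*
$$
\mathrm{Gap}_i\le2\kappa MC_i^{\rm cov}\zeta_i\quad\text{if }\zeta_i\ge c_2\varepsilon_i,\qquad\qquad\mathrm{Gap}_i\le2c_2L_J\varepsilon_i\quad\text{if }\zeta_i=0.
$$

**Remark 1 (Comparison).** By (4), the choice $\mathcal G=\mathcal E$ gives (1) without the square root, so $\varepsilon_i^2$ never exceeds a constant times (1).

For resolved $k$, we have $\ell_i\omega\mathcal E\le c_0B^2\omega$. Hence (2) follows if $\mu$ is known or $N_u\gtrsim nd_1\iota^2/k$. The dataset itself supplies that many pairs when $N\gtrsim d_1\iota^2/k$.

The pessimistic policy takes an error bound as input, as in Liu et al. The reward estimates and the policy with $\zeta_i=0$ use no knowledge of $k$, $\nu$ or the residuals.

**Proof Sketch.** The pooled fit controls only a Frobenius error, all of which could lie in the direction that matters for user $i$. The correction (3) replaces each local error $e_j$ by centered noise and a bias of order $e_j^2$. With two independent replicas, the noise contributes only $d_1\iota/n$ to the squared operator error. The total squared bias is of order $\sum_je_j^4$. At a resolved rank, the part of this sum caused by the previous subspace is a small fraction of the previous error, so the rounds contract. Appendix B gives the details.

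**Corollary 1** (Averaged Expected Value Function Gap). *Suppose Assumptions 1 and 2 hold and all $\zeta_i=0$. With probability at least $1-\delta$,*
$$
\frac1N\sum_i\mathrm{Gap}_i\le c_3L_J\min_k\sqrt{\frac{\Sigma_{\rm tail}}N+\frac{k(d_1+Nd_2)\iota}{Nn}}.
$$

Unlike the averaged bound of Liu et al., this does not involve $\nu$. We next show that (2) cannot be improved.

**Theorem 3** (Minimax Lower Bound). *There are absolute constants $C,c>0$ with the following property. Let*
$$
d_1\ge\max\{2k,C\log N\},\quad\frac{16}N\le\nu_0\le\frac1k,\quad0\le\beta_1\le\min\Big\{1,\frac{d_1}n\Big\},\quad0\le\beta\le\min\Big\{\nu_0,\frac{d_1}n\Big\}.
$$
*There is a reward model with logistic link and known $\mu$ that satisfies Assumptions 1 and 2, with $B,M,1/m,\kappa,L_J$ and $C_1^{\rm cov}$ bounded by absolute constants, in which every algorithm satisfies*
$$
\sup_{\Theta^\star}\mathbb E\,\mathrm{Gap}_1\ge c\min\Big\{1,\ \beta_1+\frac{kd_2}n+\frac{d_1}{Nn\nu_0}+\frac{\beta^2}{\nu_0}\Big\}^{1/2}.
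$$
*The target is user 1's optimal policy. The supremum is over $\Theta^\star\in\mathbb B^N$ with $\nu\ge\nu_0$, $b_1\le\beta_1$, and $b_j\le\beta$ for $j\ge2$.*

When $k$ is resolved throughout this class, Theorem 2 with $\delta=1/n$ matches the lower bound within a factor $O(\sqrt{\log(Nn)})$.

**Remark 2 (Sample Complexity).** Suppose $\nu\asymp1/k$, all $b_j\asymp b$, $\mu$ is known and $k$ is resolved. Up to logarithms, the squared gap improves from
$$
k\sqrt b+\frac{k^2(d_2+d_1/N)}n\qquad\text{to}\qquad b+\frac{k(d_2+d_1/N)}n.
$$
For a small target gap $\epsilon$, the required $n$ falls by a factor of $k$, to $\tilde O(k(d_2+d_1/N)/\epsilon^2)$. The tolerated approximation error grows from $b\lesssim\epsilon^4/k^2$ to $b\lesssim\epsilon^2$.

**Proposition 1** (Identifiability Is Needed). *For every large $n$, there is a family of instances satisfying the stated assumptions of Liu et al., with $L_1,L_2,B,C_1^{\rm cov}\le1$, on which (1) is $O(\iota/n)$. Every algorithm has $\mathrm{Gap}_1^2\ge c/\sqrt n$ with probability at least $1/7$ on some instance of the family.*

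## 5 Conclusion

We determined the individual value gap of personalized RLHF with approximately shared LoRA updates, up to a logarithmic factor, at resolved ranks in the range of Theorem 3. Debiasing removes the amplification of other users' errors to first order, and the remaining second-order cost is unavoidable. We have not shown optimality at unresolved ranks, or when $\mu$ is unknown and unlabeled pairs are scarce. Computational efficiency is also open.

# Supplementary Materials

## A Deferred Definitions and Preliminary Lemmas

### A.1 Deferred Definitions

Put $\alpha=kd_2\iota/n$ and $h=d_1\iota/n$. Then
$$
\mathcal E=\Sigma_{\rm tail}+kh+N\alpha,\qquad\mathcal E_+=\Sigma_{\rm tail}+\iota(kh+N\alpha),\qquad\mathcal E\le\mathcal E_+\le\iota\mathcal E.
$$

An event holds *with high probability* (w.h.p.) if, given the earlier folds, it fails with probability at most $e^{-C'\iota}$ for a large absolute constant $C'$. We use $O(NnT)$ such events, so they hold together with probability at least $1-\delta$.

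A matrix of rank at most $q$ factors as $U'W$, where $U'$ has $q$ columns, $\|U'\|_2\le1$, and $W$ has the Frobenius norm of the matrix. Volumetric nets for the two factors give
$$
\log|\mathcal M_k|\le Ck(d_1+Nd_2)\iota,\qquad\log|\mathcal W_k|\le Ckd_2\iota,\qquad\log|\mathcal L_q|\le Cq(d_1+d_2)\iota.\tag{5}
$$

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $S_l$ be independent centered $p\times q$ matrices with $\|S_l\|_2\le L$. Suppose that $\sum_l\mathbb ES_lS_l^\top$ and $\sum_l\mathbb ES_l^\top S_l$ have operator norm at most $v$. Then
$$
\Pr\Big(\Big\|\sum_lS_l\Big\|_2\ge t\Big)\le(p+q)\exp\Big(-\frac{t^2/2}{v+Lt/3}\Big).
$$

### A.2 Preliminary Lemmas

The first lemma is a standard oracle inequality in the style of Barron (1991).

**Lemma 1.** *Let $(x_l,o_l)$ be independent, with $o_l\in\{0,1\}$ and $\mathbb E[o_l\mid x_l]=p_l^\star(x_l)$. Let $g$ index finitely many $[0,1]$-valued predictors $(p_l^g)_l$, with weights satisfying $\sum_ge^{-\Delta(g)}\le1$. Let $\hat g$ minimize $\sum_l(o_l-p_l^g(x_l))^2+8\Delta(g)$, and put $\mathcal R(g)=\sum_l\mathbb E(p_l^g-p_l^\star)^2$. Then, with probability at least $1-2e^{-s}$,*
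$$
\mathcal R(\hat g)\le\min_g\{3\mathcal R(g)+16\Delta(g)\}+32s.
$$

*Proof.* The variable $\xi_l=(o_l-p_l^g)^2-(o_l-p_l^\star)^2$ satisfies $|\xi_l|\le1$, $\mathbb E\xi_l=\mathbb E(p_l^g-p_l^\star)^2$ and $\mathbb E\xi_l^2\le4\mathbb E\xi_l$. Let $S_g=\sum_l\xi_l$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$
\mathbb Ee^{-S_g/8}\le e^{-\mathcal R(g)/16},\qquad\mathbb Ee^{S_g/8}\le e^{3\mathcal R(g)/16}.
$$
By Markov's inequality and a union bound, $\mathcal R(g)\le2(S_g+8\Delta(g))+16s$ for all $g$, except with probability $e^{-s}$. If $g_0$ attains the minimum in the statement, then $S_{g_0}\le\frac32\mathcal R(g_0)+8s$, except with probability $e^{-s}$. Combine these with $S_{\hat g}+8\Delta(\hat g)\le S_{g_0}+8\Delta(g_0)$. ∎

**Lemma 2** (Pooled and Local Fits).

*(a) W.h.p., $\|Q_{U_{k,0}}\Theta^\diamond\|_F^2\le C\mathcal E$.*

*(b) Let $|\mathfrak U|\le2n$, and run $\mathrm{Fit}(\mathfrak U)$ on a fresh fold of user $i$ of size $n/w$, where $w\ge1$. W.h.p., for every $U'\in\mathfrak U$ of width $k\le\operatorname{rank}\Theta^\star$, the output $\tilde\Theta_i$ satisfies*
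$$
\|\tilde\Theta_i-\Theta_i^\star\|_F^2\le C\big(\|Q_{U'}\Theta_i^\diamond\|_F^2+\min\{b_i,w\bar b_i\}+w\alpha\big).
$$

*Proof.* On $\mathbb B$, the ratio $\|p_\Theta-p_{\Theta'}\|_\mu/\|\Theta-\Theta'\|_F$ lies in $[m,M]$. So Lemma 1 applies to Frobenius errors, up to constants.

(a) Compare the pooled minimizer $\check\Theta$ with the point of $\mathcal M_k$ nearest to $\Theta^\diamond$. Lemma 1 and (5) give $\|\check\Theta-\Theta^\star\|_F^2\le C\mathcal E$, and hence $\|\check\Theta-\Theta^\diamond\|_F^2\le C\mathcal E$. The claim follows because $Q_{U_{k,0}}\check\Theta=0$.

(b) Put $\vartheta=w(d_1+d_2)\iota/n$. Let $q$ count the indices $l$ with $\sigma_l^2(R_i)>\vartheta$, and let $R_i^{(q)}$ be the rank-$q$ truncation of $R_i$. Choose $W$ nearest to $U'^\top\Theta_i^\diamond$ and $L$ nearest to $R_i^{(q)}$. Projection onto $\mathbb B$ is nonexpansive, so this candidate's distance from $\Theta_i^\star$ is at most
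$$
\|Q_{U'}\Theta_i^\diamond\|_F+\|R_i-R_i^{(q)}\|_F+2B/\sqrt n.
$$
By (5), its penalty divided by the fold size is at most $C(w\alpha+q\vartheta)$. Finally,
$$
\|R_i-R_i^{(q)}\|_F^2+q\vartheta=\sum_l\min\{\sigma_l^2(R_i),\vartheta\}\le\min\{b_i,w\bar b_i\}.
$$
Lemma 1 gives the claim. ∎

**Lemma 3** (One-Step Correction). *Fix $\tilde\Theta_j\in\mathbb B$ and put $e_j=\|\tilde\Theta_j-\Theta_j^\star\|_F$. Suppose that $\omega\le c_0$, $d_1\le Nn$ and $d_2\iota\le n'\le n$. W.h.p. over the unlabeled pairs, the concatenated corrections (3) have the form $\Theta^\star+\Gamma+Z$, where $Z$ is centered given those pairs, $\Gamma$ is fixed given those pairs, and*
$$
\|\Gamma\|_F^2\le C\sum_j\Big(e_j^4+\frac\omega\iota e_j^2\Big).\tag{6}
$$
*Moreover, for each fixed $O\in\mathbb R^{Nd_2\times q}$ with orthonormal columns, w.h.p.*
$$
\|ZO\|_2^2\le C(d_1+q)\iota/n'.\tag{7}
$$

*Proof.* All dimensions below have logarithm $O(\iota)$. Write $\mathcal I_j$ and $\hat{\mathcal I}_j$ for the operators at $\tilde\Theta_j$.

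If $\mu$ is unknown, $\hat{\mathcal I}_j-\mathcal I_j$ is an average of $\lfloor N_u/T\rfloor\ge N_u/(2\iota)$ centered operators. Each has norm at most $M^2d_1d_2$ and variance at most $M^4d_1d_2$. Matrix Bernstein gives $\|\hat{\mathcal I}_j-\mathcal I_j\|_2^2\le C\omega/\iota$ w.h.p. The same bound is trivial for known $\mu$.

For small $c_0$ it follows that $\hat{\mathcal I}_j\succeq m^2I/2$. So $H_j=\hat{\mathcal I}_j^{-1}\nabla p_{\tilde\Theta_j}$ satisfies
$$
\|\langle H_j,A\rangle\|_\mu\le C\|A\|_F,\qquad\|H_j(x)\|_F\le C\sqrt{d_1d_2}.\tag{8}
$$

Put $\Delta_j=\Theta_j^\star-\tilde\Theta_j$ and $\varrho_j=p_{\Theta_j^\star}-p_{\tilde\Theta_j}-\langle\nabla p_{\tilde\Theta_j},\Delta_j\rangle$. The bias of (3) is
$$
\Gamma_j=\hat{\mathcal I}_j^{-1}(\mathcal I_j-\hat{\mathcal I}_j)\Delta_j+\mathbb E_\mu[\varrho_jH_j].
$$
By Cauchy–Schwarz and (8), the last term has Frobenius norm at most $C\|\varrho_j\|_\mu\le Ce_j^2$. This proves (6).

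The block $Z_j$ averages $n'$ independent copies of $\Xi_j$, the centered version of $(o-p_{\tilde\Theta_j}(x))H_j(x)$. The bounds (8) also hold for $\Xi_j$. Write $ZO=\sum_jZ_jO_j$, and let $\mathbf e_l$ denote standard basis vectors. For unit vectors $u$ and $v$,
$$
\sum_j\mathbb E\|(\Xi_jO_j)^\top u\|^2=\sum_j\sum_{l\le q}\mathbb E\langle\Xi_j,u(O_j\mathbf e_l)^\top\rangle^2\le C\|O\|_F^2=Cq,
$$
$$
\sum_j\mathbb E\|\Xi_jO_jv\|^2=\sum_j\sum_{l\le d_1}\mathbb E\langle\Xi_j,\mathbf e_l(O_jv)^\top\rangle^2\le Cd_1\|Ov\|^2=Cd_1.
$$
Matrix Bernstein yields $\|ZO\|_2\le C\sqrt{(d_1+q)\iota/n'}+C\sqrt{d_1d_2}\,\iota/n'$ w.h.p. The first term dominates because $d_2\iota\le n'$. ∎

**Lemma 4** (Spectral Update). *Let $Y=\Theta^\star+\Gamma+Z$ and $Y'=\Theta^\star+\Gamma+Z'$. Put $s=\sqrt{N\nu}$ and $\gamma=\|\Gamma\|_F$, and suppose that $\|R\|_2,\gamma,\|Z\|_2,\|Z'\|_2\le s/12$. Let $O$ and $O'$ be orthonormal bases of the row spaces of $\Theta^\star$ and $Z'$, and put*
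$$
z=\max\{\|ZO\|_2,\|Z'O\|_2,\|ZO'\|_2\}.
$$
*Let $Q$ project onto the orthogonal complement of the top $k$ eigenvectors of $G=\frac12(YY'^\top+Y'Y^\top)$. Then*
$$
\|Q\Theta^\diamond\|_2\le2(\gamma+z),\qquad\|Q\Theta^\diamond\|_F\le2(\gamma+\sqrt k\,z).
$$

*Proof.* Put $E=\Gamma+Z$, $E'=\Gamma+Z'$ and $\bar E=(E+E')/2$. Then $G=SS^\top-DD^\top$, with $S=\Theta^\star+\bar E$ and $D=(E-E')/2$.

We have $\sigma_{k+1}(S)\le\|R+\bar E\|_2\le s/4$ and $\|D\|_2\le s/6$. So all eigenvalues of $G$ beyond the $k$-th lie in $[-s^2/36,s^2/16]$. Consequently,
$$
\|QG\|_2\le\frac{s^2}{16},\qquad\|QS\|_2^2\le\frac{s^2}{16}+\frac{s^2}{36}\le\frac{s^2}9,\qquad\|Q\Theta^\star\|_2\le\frac s2.
$$

Let $X=QU\Lambda$, which has the same norms as $Q\Theta^\diamond$. Expand $QGU\Lambda^{-1}$ using $\Theta^{\star\top}U=V\Lambda$, $\Theta^\star V=U\Lambda$, $\Theta^\star=\Theta^\star OO^\top$ and $QG=QGQ$. This gives
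$$
X=QGX\Lambda^{-2}-Q\bar EV-Q\Theta^\star O(\bar EO)^\top U\Lambda^{-1}-\tfrac12Q(EE'^\top+E'E^\top)U\Lambda^{-1}.
$$

In either norm, the first term is at most $1/16$ of the norm of $X$. Each of the other three terms splits into a part bounded in Frobenius norm and a part bounded in operator norm:

- For the second term the bounds are $\gamma$ and $z$, since the columns of $V$ lie in the span of $O$.
- For the third term they are $\gamma/2$ and $z/2$.
- For the fourth term they are $\gamma/4$ and $z/12$. Here we use $EE'^\top=\Gamma E'^\top+Z\Gamma^\top+ZZ'^\top$ and $\|ZZ'^\top\|_2\le\|ZO'\|_2\|Z'\|_2$.

All parts have $k$ columns, so their Frobenius norms are at most $\sqrt k$ times their operator norms. Summing and using $\frac{16}{15}\cdot\frac74<2$ proves both claims. ∎

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 1

Fix a resolved $k$, and take $c_0B^2\le1/36$. Definition 2 and (4) give $\iota\alpha\le1/36$ and $d_1\le Nn$. In particular, $k\le n$ and $n\ge18T$. Therefore $w_t=n/n_t$ satisfies
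$$
w_t\le36\min\{\iota,2^{T-t}\},\qquad w_t\alpha\le1.\tag{9}
$$
The second inequality implies $n_t\ge d_2\iota$, so Lemma 3 applies in every round.

Define
$$
\phi_t=\|Q_{U_{k,t}}\Theta^\diamond\|_2^2,\qquad\psi_t=\|Q_{U_{k,t}}\Theta^\diamond\|_F^2,\qquad\mathcal S=\sum_j\bar b_j^2+N\alpha^2.
$$
We show by induction that $\psi_t\le K\mathcal E_+$. The constant $K\ge1$ is chosen below, and $c_0$ is then taken small enough that $K^2c_0\le1$. Lemma 2(a) gives the case $t=0$ for large $K$. Assume the claim for $t-1$.

**Step 1: The local errors.** Put $q_j=\|Q_{U_{k,t-1}}\Theta_j^\diamond\|_F^2$. Then $\sum_jq_j=\psi_{t-1}$ and $q_j\le\ell_j\phi_{t-1}$. By (4),
$$
\sum_jq_j^2\le\frac{B^2\phi_{t-1}\psi_{t-1}}{N\nu}\le B^2Kc_0\,\phi_{t-1}.
$$
Lemma 2(b) gives $e_j^2\le C(q_j+\min\{b_j,w_t\bar b_j\}+w_t\alpha)$. Using (9) and $b_j\le B^2$, we obtain
$$
\sum_je_j^2\le CK\mathcal E_+,\qquad\sum_je_j^4\le C\big(Kc_0\phi_{t-1}+\min\{\mathcal E_+,w_t^2\mathcal S\}\big).
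$$

**Step 2: Bias and noise.** We have $Kc_0\phi_{t-1}\le K^2c_0\mathcal E_+\le\mathcal E_+$. We also have $K\omega\mathcal E_+/\iota\le K\omega\mathcal E\le\mathcal E_+$. Thus (6) gives
$$
\gamma^2\le C_1\min\big\{\mathcal E_+,\ Kc_0\phi_{t-1}+w_t^2\mathcal S+K\omega\mathcal E\big\}.\tag{10}
$$

Given the local fits and the unlabeled pairs, $Y$ and $Y'$ have the same bias and independent noises $Z$ and $Z'$. The bases $O$ and $O'$ of Lemma 4 have at most $d_1$ columns, and $O'$ is independent of $Z$. Apply (7) to $ZO$, $Z'O$ and $ZO'$, and also with the identity matrix in place of $O$. Together with (9), this gives
$$
z^2\le C_1w_th,\qquad\max\{kz^2,\|Z\|_2^2,\|Z'\|_2^2\}\le C_1\mathcal E_+.\tag{11}
$$
The constant $C_1\ge1$ does not depend on $K$ or $c_0$.

**Step 3: Contraction.** Choose $K\ge16C_1$. Then choose $c_0$ so that, in addition to the earlier requirements, $C_1c_0\le1/144$ and $64C_1Kc_0\le1$.

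Since $\|R\|_2^2\le\mathcal E_+\le c_0N\nu$, the bounds (10) and (11) verify the hypotheses of Lemma 4. Its Frobenius bound gives $\psi_t\le8(\gamma^2+kz^2)\le K\mathcal E_+$, which closes the induction. Its operator bound gives
$$
\phi_t\le8(\gamma^2+z^2)\le\tfrac18\phi_{t-1}+C\,4^{T-t}(h+\mathcal S+\omega\mathcal E).
$$
Since $\phi_0\le NB^2$ and $8^{-T}\le1/(Nn)$, unrolling yields
$$
\phi_T\le\frac{B^2}n+C\sum_{t=1}^T2^{t-T}(h+\mathcal S+\omega\mathcal E)\le c_1(h+\mathcal S+\omega\mathcal E).\qquad∎
$$

### B.2 Proof of Theorem 2

Fix $k$. If $k>n$, then $\alpha\ge1$, and the estimation bound for this $k$ follows from $\hat\Theta_i,\Theta_i^\star\in\mathbb B$.

Otherwise, apply Lemma 2(b) to the final fold, and use $\|Q\Theta_i^\diamond\|_F^2\le\ell_i\|Q\Theta^\diamond\|_2^2$. With $\phi_t$ defined as above,
$$
\|\hat\Theta_i-\Theta_i^\star\|_F^2\le C\big(\bar b_i+\alpha+\ell_i\min\{\phi_0,\phi_T\}\big).
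$$
Lemma 2(a) gives $\phi_0\le C\mathcal E$. This suffices if $k$ is unresolved. It also suffices if $\omega>c_0$, because then $\mathcal G\ge c_0\mathcal E$.

In the remaining case we also use Theorem 1. Its term $N\alpha^2$ is absorbed, since
$$
\ell_iN\alpha^2\le B^2\alpha^2/\nu\le c_0B^2\alpha.
$$
Minimizing over $k$ proves $\|\hat\Theta_i-\Theta_i^\star\|_F\le c_2\varepsilon_i$.

If $\zeta_i\ge c_2\varepsilon_i$, the confidence set in Step 4 of Algorithm 1 contains $\Theta_i^\star$. Let $\Theta^-$ minimize $\mathrm{Adv}_i(\pi_{i,\rm tar},\cdot)$ over that set. By the choice of $\hat\pi_i$, we have $\mathrm{Adv}_i(\hat\pi_i,\Theta_i^\star)\ge\mathrm{Adv}_i(\pi_{i,\rm tar},\Theta^-)$. Hence
$$
\mathrm{Gap}_i\le C_i^{\rm cov}\|f_{\Theta^-}-f_{\Theta_i^\star}\|_\mu\le\kappa MC_i^{\rm cov}\|\Theta^--\Theta_i^\star\|_F\le2\kappa MC_i^{\rm cov}\zeta_i.
$$

If $\zeta_i=0$, then $\hat\pi_i$ is optimal for $r_{\hat\Theta_i}$, so $\mathrm{Gap}_i\le2L_J\|\hat\Theta_i-\Theta_i^\star\|_F$. ∎

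### B.3 Proof of Corollary 1

The case $k>n$ is again trivial. Otherwise, sum Lemma 2(b) over $i$ with $U'=U_{k,0}$, and apply Lemma 2(a). This gives $\sum_i\|\hat\Theta_i-\Theta_i^\star\|_F^2\le C\mathcal E$. The last inequality of Section B.2 and Cauchy–Schwarz finish the proof. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 3

All constants here are absolute, and $c_\ast$ is a sufficiently small one. Put $B=3$, $D=\lfloor d_1/4\rfloor$ and $\lambda^2=c_\ast\beta$. The hypotheses give $N\ge16$, and we may assume $D\ge64\log N$.

For a matrix $\Theta$, let $w\in\mathbb R^{k\times d_2}$ be its first $k$ rows. Let $y,z\in\mathbb R^D$ be the next two blocks of $D$ entries in its first column. We write $[w,y,z]$ for the matrix with these blocks and zeros elsewhere.

**Step 1: Codes and a smooth distortion.** Two uniform points of $\{\pm q^{-1/2}\}^q$ have inner product above $1/2$ with probability at most $e^{-q/8}$, by Hoeffding's inequality. Put $L=\lceil e^{D/32}\rceil$, so that $L^2\le e^{D/8}/2$. Greedy selection gives the following sets of unit vectors:

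- $\mathcal C_w\subset\mathbb R^{k\times d_2}$ of size at least $e^{kd_2/8}$, with pairwise inner products at most $1/2$;
- $\mathcal C_y\subset\mathbb R^D$ of size $L$, with pairwise inner products at most $1/2$;
- $\mathcal Z\subset\mathbb R^D$ of size $L^2$, with pairwise inner products in $[-1/2,1/2]$.

Partition $\mathcal Z$ into classes $\mathcal Z_u$ of size $L$, indexed by $u\in\mathcal C_y$. Step 3 chooses the partition.

Fix a smooth function $\varphi$ with $\varphi(0)=1$ that vanishes on $[1/9,\infty)$. Define
$$
F(z)=\lambda^2\sum_{u\in\mathcal C_y}\ \sum_{\xi\in\pm\mathcal Z_u}\varphi(\|z/\lambda-\xi\|^2)\,u,
$$
with $F=0$ if $\lambda=0$. The bumps have disjoint supports. Hence $F(0)=0$, and $F(\pm\lambda\xi)=\lambda^2u$ for $\xi\in\mathcal Z_u$. Also, $\|\mathrm dF\|\le C\lambda\le1/2$ and $\|\mathrm d^2F\|\le C$.

Let $g(\Theta)$ be $\Theta$ with $y$ replaced by $y-F(z)$. Then $g(0)=0$, and $g$ changes distances by a factor in $[1/2,3/2]$.

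**Step 2: The reward model.** The horizon is one, and there are three kinds of state.

- With probability $1/2$, the state is a uniform sign matrix $X\in\{\pm1\}^{d_1\times d_2}$. Every action earns $\tanh\langle X,g(\Theta)\rangle$.
- With probability $1/4$, the state is $s_w$. An action $a\in\mathcal C_w\cup\{0\}$ earns $\langle a,w\rangle$.
- With probability $1/4$, the state is $s_y$. An action $a\in\mathcal C_y\cup\{0\}$ earns $\langle a,y\rangle$.

The laws $\mu_0$, $\mu_1$ and $\mu_{i,\rm ref}$ all come from the policy that plays $0$.

We verify the assumptions using $\mathbb E\langle X,A\rangle^2=\|A\|_F^2$ and $\mathbb E\langle X,A\rangle^4\le3\|A\|_F^4$. In a direction $A$, the first two derivatives of the reward at state $X$ are bounded by
$$
|\langle X,\mathrm dg[A]\rangle|\qquad\text{and}\qquad\langle X,\mathrm dg[A]\rangle^2+|\langle X,\mathrm d^2g[A,A]\rangle|.
$$
The chain rule, Taylor's formula and $\|X\|_F=\sqrt{d_1d_2}$ now give Assumption 1. Also, $L_J\le3/2$ and $R_{\max}\le3$.

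For Assumption 2, put $A=g(\Theta)$ and $A'=g(\Theta')$. By the Paley–Zygmund inequality, $|\langle X,A-A'\rangle|\ge\|A-A'\|_F/2$ with probability at least $3/16$. By Chebyshev's inequality, both $|\langle X,A\rangle|$ and $|\langle X,A'\rangle|$ are at most $27$, except with probability $1/18$.

With probability $1/4$, $\tau_0$ has a sign-matrix state and $\tau_1$ does not. In that case $p_\Theta=\Phi(\tanh\langle X,A\rangle)$. The derivative of $\Phi\circ\tanh$ is bounded below on $[-27,27]$, so Assumption 2 holds with an absolute $m$. Since $\Phi'\le1/4$, it follows that $C_1^{\rm cov}\le L_J/(2m)$.

The law of a comparison depends on $\Theta$ only through $g(\Theta)$, and its label probabilities lie in $[\Phi(-2),\Phi(2)]$. So for one comparison under two $g$-values $A$ and $A'$,
$$
\mathrm{KL}\le\chi^2\le C\|A-A'\|_F^2.\tag{12}
$$

**Step 3: A partition that hides its labels.** Let $E_l=\mathbf e_l\mathbf e_1^\top\in\mathbb R^{k\times d_2}$. Let $P_\xi$ be the joint law of the data of two users whose $g$-values are $[2\sqrt{\nu_0}E_1,0,\lambda\xi]$ and $[2\sqrt{\nu_0}E_1,0,-\lambda\xi]$. This law does not depend on the partition. Let $P_u$ and $\bar P$ be the averages of $P_\xi$ over $\mathcal Z_u$ and over $\mathcal Z$.

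Draw the partition uniformly at random. A mean sampled without replacement has no larger variance than one sampled with replacement. Let $\xi$ and $\xi'$ be independent and uniform on $\mathcal Z$. Summing over outcomes,
$$
\mathbb E\chi^2(P_u\|\bar P)\le\frac1L\mathbb E_\xi\sum\frac{P_\xi^2}{\bar P}\le\frac1L\mathbb E_{\xi,\xi'}\sum\frac{P_\xi^2}{P_{\xi'}}\le\frac{(1+C\lambda^2)^{2n}}L.
$$
The second inequality is Jensen's, and the third follows from (12).

Since $n\lambda^2\le c_\ast d_1$, the right side is at most $e^{-D/64}\le1/N$. We can therefore fix a partition with
$$
\frac1L\sum_u\mathrm{KL}(P_u\|\bar P)\le\frac1N.\tag{13}
$$

**Step 4: Four families of instances.** Among users $2,\dots,N$, form $\lceil N/8\rceil$ pairs. Give the paired users the updates $[2\sqrt{\nu_0}E_1,2\sqrt{\nu_0}v,z_j]$. For each $l=2,\dots,k$, give $\lceil N\nu_0/4\rceil$ further users the update $[2E_l,0,0]$. Together with user 1, this uses at most $3+N/2+k\le N$ users. The remaining users have update zero.

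Draw $u$ uniformly from $\mathcal C_w$ in family 1, and from $\mathcal C_y$ in the other families. Set the parameters as follows.

| Family | $\rho^2$ | $\Theta_1^\star$ | $v$ | $z_j$ |
|---|---|---|---|---|
| 1 | $c_\ast\min\{1,kd_2/n\}$ | $[\rho u,0,0]$ | $0$ | $0$ |
| 2 | $c_\ast\beta_1$ | $[0,\rho u,0]$ | $0$ | $0$ |
| 3 | $c_\ast\min\{1,d_1/(Nn\nu_0)\}$ | $[E_1,\rho u,0]$ | $\rho u$ | $0$ |
| 4 | $\lambda^4/(4\nu_0)$ | $[E_1,\rho u,0]$ | $\rho u$ | $\pm\lambda\xi$ |

In family 4, each pair independently draws $\xi$ uniformly from $\mathcal Z_u$, and its two members take opposite signs.

All updates lie in $\mathbb B$. The Gram matrix of the first $k$ rows of $\Theta^\star$ dominates $N\nu_0I$, so $\nu\ge\nu_0$. Families 1 and 3 have rank $k$, so their residuals vanish.

In family 2, let $R$ consist of user 1's block. In family 4, let $R$ consist of all the $z$-blocks. In both cases $\Theta^\star-R$ has rank $k$, and its row and column spaces are orthogonal to those of $R$. In family 4, the row spaces are orthogonal because of the opposite signs within pairs.

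Since $\|R\|_F^2<N\nu_0$, the matrix $\Theta^\star-R$ is the truncated SVD. Thus family 2 has $b_1=\rho^2\le\beta_1$ and no other residuals. Family 4 has $b_1=0$ and $b_j\le\lambda^2\le\beta$. Every instance belongs to the stated class.

**Step 5: Information bounds.** Given $u$, the data of different pairs and unpaired users are independent. So the mutual information $\mathsf I$ between $u$ and the data is at most the sum of their contributions.

By (12), $\mathsf I\le Cn\rho^2$ in families 1 and 2, and $\mathsf I\le CnN\nu_0\rho^2$ in family 3.

In family 4, $2\sqrt{\nu_0}v=\lambda^2u=F(z_j)$. The $y$-block of $g(\Theta_j^\star)$ therefore vanishes for every paired user, and each pair has law $P_u$. By (13), all pairs together contribute at most $1$. User 1 contributes at most $Cn\rho^2\le Cc_\ast^2d_1$, because $\beta\le\min\{\nu_0,d_1/n\}$.

For small $c_\ast$, every family thus satisfies $\mathsf I\le\frac12\log|\mathcal C|$, where $\mathcal C$ is its code.

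Let $\hat u$ be an action drawn from $\hat\pi_1$, at $s_w$ in family 1 and at $s_y$ otherwise. Put $P_e=\Pr(\hat u\ne u)$. With $h_2$ the binary entropy, Fano's inequality gives
$$
h_2(P_e)+P_e\log|\mathcal C|\ge\tfrac12\log|\mathcal C|.
$$
Since $|\mathcal C|\ge2$ and $h_2(1/20)<0.45\log2$, we get $P_e\ge1/20$.

The action $u$ earns $\rho$, every other action earns at most $\rho/2$, and the state has probability $1/4$. Hence $\mathbb E\,\mathrm{Gap}_1\ge\rho/160$. Taking the family with the largest $\rho$ proves the theorem. ∎

### C.2 Proof of Proposition 1

Take $N=n$, $k=1$, $d_2=2$ and $d_1=d=\lceil3\sqrt n\rceil$. The horizon is one, the state $s$ is uniform on $[d]$, and the actions are $a=\pm1$. The behavior and reference policies are uniform. Let $r_\Theta(s,a)=a\Theta_{s1}$, with the logistic link.

This reward is linear and $1$-Lipschitz. The comparison features $a_0\mathbf e_{s_0}-a_1\mathbf e_{s_1}$ are bounded and have second moment $(2/d)I$. By Cauchy–Schwarz, $C_1^{\rm cov}\le1$. By matrix Bernstein, the uniform concentration assumption of Liu et al. holds from $O(d\log(d/\delta))$ samples.

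For $\theta\in\{\pm d^{-1/2}\}^d$, let $\Theta_1^\star$ have columns $(\theta,0)$, and let every other $\Theta_j^\star$ have columns $(0,\theta)$. Then $\nu=1$ and $\Sigma_{\rm tail}=0$, so (1) is $O(\iota/n)$.

Only user 1's data depend on $\theta$. Flipping one coordinate changes a logit by at most $4/\sqrt d$, and does so with probability at most $2/d$. The KL divergence between two logistic labels is at most one eighth of the squared difference of their logits. So the two data laws have KL divergence at most $4n/d^2\le4/9$. By Pinsker's inequality, their total variation distance is below $1/2$.

For uniform $\theta$, every algorithm therefore plays the wrong action at each state with probability at least $1/4$. It follows that some $\theta$ has $\mathbb E\,\mathrm{Gap}_1\ge1/(2\sqrt d)$ against the optimal policy. Since $\mathrm{Gap}_1\le2/\sqrt d$, we have $\mathrm{Gap}_1\ge1/(4\sqrt d)$ with probability at least $1/7$. ∎
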